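# An $O(\log m+\log\log n)$ tree embedding for the $k$-median costs of $m$ client groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing an $n$-point metric by a random tree stretches distances by a factor of $\Theta(\log n)$ in the worst case. We determine the loss, for ultrametric trees, when only clustering costs need to be preserved. Suppose that $m$ groups of clients are given in advance. We construct a distribution over dominating ultrametrics such that, for every group and every set of centers, the expected cost of assigning the group to the centers grows by a factor of $O(\log m+\log\log n)$. For integer demands of total at most $W$ per group, the factor is $O(\log m+\log\log W)$. The first bound is best possible for ultrametrics for all $1\le m\le n$, and for arbitrary dominating trees when $\log n\le m\le n$. With $n$ groups of one client each, we recover the theorem of Fakcharoenphol, Rao, and Talwar.

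## 1 Introduction

Let $(N,c)$ be a metric space on $n$ points, with a demand $d_j$ at each point $j$. The cost of a set of centers $S$ is $\sum_j d_j\,c(j,S)$. The $k$-median problem asks for the cheapest set of size $k$. In many of its relatives there are several groups of clients, with demand vectors $d^1,\dots,d^m$, and each group has its own set of usable centers. We ask how well one random tree can represent all of these costs.

We show that if the demands are integers and each vector has total at most $W$, then there is a random ultrametric $u\ge c$ with

$$\mathbf E\sum_j d^i_j\,u(j,S)\le O(\log m+\log\log W)\sum_j d^i_j\,c(j,S)\qquad\text{for every } i \text{ and every nonempty } S\subseteq N. \tag{1}$$

The distribution depends on the metric and the demands. It does not depend on $k$, on $S$, or on any constraints on the centers. If each group is simply a subset of $N$, then $W\le n$.

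Bartal [5, 6] introduced probabilistic embeddings into ultrametrics. They gave the first nontrivial approximation algorithm for the $k$-median problem that opens at most $k$ centers. Fakcharoenphol, Rao, & Talwar [12] showed that expected stretch $O(\log n)$ can be achieved for every pair of points, which matches a lower bound of Bartal [5]. Charikar, Guha, Tardos, & Shmoys [10] obtained the first constant factor for $k$-median. They observed that their algorithm also builds a forest and solves the problem on it. Their forest, however, is fitted to one linear programming solution, and is only shown to admit one good set of centers. Our work starts from the gap between these two uses of trees: how much of the logarithmic loss remains if the tree must be good for every set of centers, but only for given demands?

Two special cases have been studied. If every group is a single client, then (1) asks for small stretch between $m$ terminals and all other points, and $O(\log m)$ is known; see Elkin, Filtser, & Neiman [11]. Abraham, Bartal, & Neiman [1, 2] achieve constant distortion on average over all pairs of points. Neither result gives (1). A group may contain every point, and the $n$ pairs that join clients to their nearest centers are a vanishing fraction of all pairs. The best published bound that we know for (1) with general groups is the $O(\log n)$ of [12]. For polylogarithmically many subsets of $N$, we improve this to $O(\log\log n)$.

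Our tree cannot keep every client near its own center. Instead, when a client is separated from its center, we arrange for its cluster to contain a ball that is at least as likely to hold a center. We do this in two ways.

- Where the metric grows quickly, we contract a very sparse random family of balls, and each contracted ball serves many clients.
- Where it grows slowly, we move cluster boundaries so that a quarter of the demand of every group lies well inside each cluster. This is the only step that depends on $W$.

Several of our tools are known. Partitions by random priorities come from [7, 12], exponential shifts from Miller, Peng, & Xu [16], and the tuning of a partition to local growth from [1, 3]. Our choice of hubs resembles the greedy selections in [10, 15]. The choice of a radius at which a weight does not double goes back to Awerbuch [4]. We pass from one good tree to a distribution by duality, as in [8, 9].

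Section 8 gives an algorithmic application, and Section 9 shows that both terms in (1) are needed for ultrametrics. We prove the $\log\log n$ lower bound only for ultrametrics, and the constant hidden in (1) is large. The result does not improve the approximation of the plain $k$-median problem, for which a ratio of $1+2/e+\epsilon$ is now known [17].

## 2 The embedding problem

Our proof applies to a wider class of costs. Let $B_c(j,r)$ be the closed ball of radius $r$ around $j$. A *requirement* is a function $h:2^N\to\mathbb R_{\ge0}$ with $h(N)=0$ and $h(K)\ge h(K')$ whenever $K\subseteq K'$. Define

$$\mathrm{cost}_c(d,h)=\sum_{j\in N}d_j\int_0^\infty h(B_c(j,r))\,dr .$$

If $h(K)$ is the indicator of $K\cap S=\emptyset$, this is the cost of the centers $S$. If $h(K)=\max(0,1-y(K))$, it is the assignment cost of a fractional solution $y$ to the linear program of [10].

An *ultrametric* is a metric $u$ with $u(x,z)\le\max(u(x,y),u(y,z))$ for all $x,y,z$. It is a tree metric. It *dominates* $c$ if $u\ge c$. Logarithms are to base 2, and all constants in $O(\cdot)$ are absolute.

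**Theorem 1** *Let $(N,c)$ be an $n$-point metric, and let $d^1,\dots,d^m$ be nonnegative integer vectors on $N$, each of total at most $W$, where $W\ge4$. There is a distribution over at most $mn^2$ dominating ultrametrics $u$ such that, for every $i$ and every requirement $h$,*

$$\mathbf E\,\mathrm{cost}_u(d^i,h)\le O(\log m+\log\log W)\,\mathrm{cost}_c(d^i,h).$$

In Section 8 we deduce this from the following statement, in which the requirements are known.

**Theorem 2** *Under the same assumptions, for any requirements $h^1,\dots,h^m$ there is a random dominating ultrametric $u$ with*

$$\mathbf E\sum_i\mathrm{cost}_u(d^i,h^i)\le O(\log m+\log\log W)\sum_i\mathrm{cost}_c(d^i,h^i).$$

Let $M_0$ be a sufficiently large absolute constant. We use the parameters

$$M=\max\{M_0,\ m(\lfloor\log W\rfloor+1)\},\quad L=\lceil\log M\rceil,\quad \epsilon=128^{-4L},\quad \Lambda=56L,\quad \Gamma=2\Lambda+5 .$$

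Thus $L=O(\log m+\log\log W)$ and $2^{-\Lambda}=\epsilon^2$.

### 2.1 Outline of the method

We build a sequence of coarser and coarser partitions of $N$. Each has a *height*, which bounds the diameter of its parts, and the heights increase. For $j\ne j'$, let $u(j,j')$ be the least height at which $j$ and $j'$ share a part. This is a dominating ultrametric. For a partition $\Pi$, put

$$F(\Pi)=\sum_i\sum_{K\in\Pi}d^i(K)\,h^i(K).$$

Then $\sum_i\mathrm{cost}_u(d^i,h^i)$ is the sum, over the partitions, of $F(\Pi)$ times the gap to the next height.

The construction proceeds in phases. A phase starts from a partition $\Pi$ of height $r_0$, and uses the radii $r_\ell=128^\ell r_0$. We call the parts of $\Pi$ *nodes*, and write $V$ for the set of nodes. We pick one point in each node and measure distances between nodes at these points. Within a phase, $B(y,r)$ denotes the set of nodes within distance $r$ of the node $y$. We apply $d^i$ and $h^i$ to a set of nodes by taking its union.

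Let $H^i(y,0)=h^i(y)$, and let $H^i(y,a)=h^i(B(y,r_a))$ for $a\ge1$. For $1\le a\le 2L$, define the *volumes*

$$v^i(y,a)=r_a\,d^i(y)\,H^i(y,a-1),\qquad v(y,a)=\sum_i v^i(y,a).$$

Let

$$X=r_0F(\Pi),\qquad Y=\sum_{y\in V}\sum_{a=2}^{2L}v(y,a),\qquad Z=128X+Y .$$

Here $Z$ is the total volume. The term $X$ is the cost inherited from earlier phases, and $Y$ is the cost that belongs to the scales of this phase.

The phase picks $t$ uniformly from $\{L,\dots,2L-1\}$ and performs four steps.

**Step 1:** At each level $\ell\le t$, we give the nodes random labels, so that a small ball receives few labels.

**Step 2:** We modify the labels at level $t$, so that a constant fraction of each group's demand in each class is far from the boundary of the class.

**Step 3:** We turn the labels into a preliminary hierarchy with few clusters.

**Step 4:** We contract a sparse random family of balls to obtain the final hierarchy.

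In Section 7 we show that these steps have the following effect.

**Lemma 3** *A phase produces successively coarser partitions $\Pi_1,\dots,\Pi_{t+1}$ of $V$. The parts of $\Pi_\ell$, viewed as subsets of $N$, have diameter at most $r_{\ell+1}$. Moreover,*

*(a) $\mathbf E\sum_{\ell=1}^{t}r_\ell F(\Pi_\ell)\le O(L)\,Z$;*

*(b) $\mathbf E\,[\,r_{t+2}F(\Pi_{t+1})\,]\le X/2+O(Y)$.*

**Proof of Theorem 2:** Let $C=\sum_i\mathrm{cost}_c(d^i,h^i)$. The first phase starts from the singletons, with $r_0$ equal to half the least distance. Each phase gives $\Pi_\ell$ the height $r_{\ell+1}$, and hands $\Pi_{t+1}$ to the next phase. Once the height of the partition handed on is at least the diameter of $N$, we replace that partition by $\{N\}$ and stop. Let $X_p,Y_p,Z_p$ be the quantities of phase $p$, taken to be zero after we stop. Note that $X_1\le C$.

If $j$ lies in the node $y$ and $a\ge2$, then the union of $B(y,r_{a-1})$ contains $B_c(j,r_{a-2})$, since $r_{a-2}+2r_0\le r_{a-1}$. Hence

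$$\sum_y v(y,a)\le r_a\sum_{i,j}d^i_j\,h^i(B_c(j,r_{a-2}))\le O(1)\sum_{i,j}d^i_j\int_{r_{a-2}/128}^{r_{a-2}}h^i(B_c(j,r))\,dr .$$

Each phase multiplies $r_0$ by at least $128^{L+2}$, so each interval of integration occurs in at most two phases. Therefore $\sum_pY_p=O(C)$ in every outcome. Summing Lemma 3(b) over the phases gives $\sum_p\mathbf EX_p\le2X_1+O(C)=O(C)$.

The radii below the first height contribute $X_1$ to the cost of $u$. Each phase contributes at most $r_2F(\Pi)+\sum_{\ell\le t}r_{\ell+2}F(\Pi_\ell)$. By Lemma 3(a), the expected total is $X_1+O(L)\sum_p\mathbf EZ_p=O(L)\,C$. $\square$

We now fix one phase. If $Z=0$, we take $\Pi_\ell=\Pi$ for all $\ell$. Otherwise, give each node the positive weight

$$\omega(y)=Z/|V|+\sum_a v(y,a),$$

so that $\omega(V)=2Z$. We measure growth around $y$ by

$$g_\ell(y)=\log\omega(B(y,r_\ell)),\qquad \gamma_\ell(y)=\min\{\Gamma,\ 2(g_{\ell+1}(y)-g_{\ell-1}(y))+4\}.$$

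These quantities do not depend on $t$. We treat $t$ as fixed until the proof of Lemma 3(b).

## 3 Step 1: Labeling the nodes

We label the levels $\ell=1,\dots,t$ independently. Fix $\ell$ and write $r=r_\ell$. For each node $x$, let

$$b(x)=2\left\lceil\log\frac{2\,\omega(B(x,2r))}{\omega(B(x,r/4))}\right\rceil .$$

If $c(x,y)\le r/5$, then $B(x,2r)\subseteq B(y,r_{\ell+1})$ and $B(x,r/4)\supseteq B(y,r_{\ell-1})$. Hence

$$\min(b(x),\Gamma)\le\gamma_\ell(y)\qquad\text{whenever } c(x,y)\le r/5. \tag{2}$$

Choose $\theta$ uniformly from $[0,r/10]$. For each node $z$, choose an independent exponential variable $\xi_z$ of rate $\omega(z)$. Let

$$\beta(x)=\max_{x'\in B(x,\theta)}\min(b(x'),\Gamma),\qquad f_\beta(s)=\max\{0,\ 2^{\beta(1-s/r)}-1\}.$$

If $\beta(x)=\Gamma$, then $x$ receives the special label *wild*. Otherwise $x$ receives the label $(\beta(x),z)$, where $z$ maximizes $f_{\beta(x)}(c(x,z))/\xi_z$. Since $f_\beta(0)>0$, this node $z$ is within distance $r$ of $x$.

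**Lemma 4** *If $s\le r/10$, the expected number of distinct labels in $B(y,s)$ is at most $\exp(26\gamma_\ell(y)s/r)$. For every $s>0$, the ball has more than one label with probability at most $52\gamma_\ell(y)s/r$.*

**Proof:** Write $\gamma=\gamma_\ell(y)$. Let $G(\rho)$ be the maximum of $\min(b,\Gamma)$ on $B(y,\rho)$, with $G(\rho)=0$ for $\rho<0$. By (2), $G(r/5)\le\gamma$. On $B(y,s)$, the function $\beta$ takes integer values between $G(\theta-s)$ and $G(\theta+s)$. The expected number of values is therefore at most

$$1+\frac{10}{r}\int_0^{r/10}\big(G(\theta+s)-G(\theta-s)\big)\,d\theta\le1+20\gamma s/r .$$

Fix $\theta$, and a value $\beta<\Gamma$ that is attained at some $x\in B(y,s)$. Then $b(x)\le\beta\le\gamma$. Put $f^+_z=f_\beta(c(x,z)-2s)$ and $f^-_z=f_\beta(c(x,z)+2s)$. The label $(\beta,z)$ can occur in $B(y,s)$ only if $f_z^+/\xi_z\ge f^-_{z'}/\xi_{z'}$ for all $z'\ne z$, and $f_z^+>0$. This has probability at most $\omega(z)f_z^+/\sum_{z'}\omega(z')f^-_{z'}$.

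Let $q=2^{4\beta s/r}$. Then $f_z^+\le qf_z^-+(q-1)$ for all $z$, and $f^+_z=0$ outside $B(x,2r)$. Moreover, since $\beta\ge b(x)$,

$$\sum_z\omega(z)f_z^-\ge\omega(B(x,r/4))\,(2^{\beta/2}-1)\ge\omega(B(x,2r)).$$

So the expected number of labels with first coordinate $\beta$ is at most $2q-1\le q^2\le 2^{8\gamma s/r}$. Multiplying the two bounds proves the first claim.

For $s\le r/10$, the second claim follows from $\min(1,e^x-1)\le2x$. For larger $s$, the stated bound exceeds 1. $\square$

## 4 Step 2: Moving the boundaries

In this section we modify the labels at level $t$. Set

$$\mu_1=\frac{r_t}{100\Gamma},\qquad\mu_2=\frac{\mu_1}{16M},\qquad\mu_3=\frac{\mu_2}{8M}.$$

Since $r_t/r_1\ge M^7/128$ and $M_0$ is large, we have $2r_1\le\mu_3$.

We need one fact about doubling. Let $f:\mathbb R\to\{0,1,\dots,W\}$ be nondecreasing, and let $\eta>0$. Then

$$\text{the set } \{x: f(x+\eta)>2f(x)\} \text{ has measure at most } \eta(\lfloor\log W\rfloor+1). \tag{3}$$

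Indeed, let $e(x)$ be the number of binary digits of $f(x)$, where $0$ has no digits. On this set $e(x+\eta)-e(x)\ge1$, and the integral of this difference is at most $\eta\max e$.

Let $C_1,C_2,\dots$ be the classes of nodes with equal labels at level $t$, including the wild class, in any order. We process them in turn, choosing numbers $\rho_p\in[0,\mu_1]$ and $\tau_p\in[0,\mu_2]$ for each $C_p$. Define

$$O_p=\bigcup_{q<p}\{x:c(x,C_q)\le\rho_q\},\qquad U_p(\rho,\tau)=\{x: c(x,C_p)\le\rho,\ c(x,O_p)>\tau\},$$

where the distance to the empty set is infinite. Call $(\rho,\tau)$ *stable* if

$$d^i\big(U_p(\rho+\mu_2,\tau)\big)\le4\,d^i\big(U_p(\rho-\mu_3,\tau+\mu_3)\big)\qquad\text{for all } i. \tag{4}$$

If a pair is not stable, then some demand more than doubles either from $U_p(\rho-\mu_3,\tau+\mu_3)$ to $U_p(\rho-\mu_3,\tau)$, or from there to $U_p(\rho+\mu_2,\tau)$. By (3), the unstable pairs form at most a fraction

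$$M\mu_3/\mu_2+M(\mu_2+\mu_3)/\mu_1\le1/4$$

of the rectangle $[0,\mu_1]\times[0,\mu_2]$. So for at least half of the values $\rho$, at least half of the values $\tau$ give a stable pair. Choose $\rho_p$ uniformly among these values of $\rho$. Then choose $\tau_p$ uniformly subject to stability. Conditioned on all earlier choices, $\rho_p$ has density at most $2/\mu_1$, and $\tau_p$ has density at most $2/\mu_2$.

Call $U_p(\rho_p,\tau_p)$ the *core* of class $p$, and call $I_p=U_p(\rho_p-\mu_3,\tau_p+\mu_3)$ its *interior*. The cores are disjoint, since the $p$th core avoids $O_p$, which contains the earlier cores. A node in the $p$th core takes the label of $C_p$. A node $x$ in no core takes the label of the first $C_p$ with $c(x,C_p)\le\rho_p+\mu_2$. Let $C_p'$ be the set of nodes that now have the label of $C_p$.

**Lemma 5** *Every node takes the old label of a node within distance $2\mu_1$. For every $p$ and $i$, we have $d^i(C'_p)\le4d^i(I_p)$. For every $y\in I_p$, we have $B(y,2r_1)\subseteq C_p'$.*

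**Proof:** The first claim holds because $\rho_p+\mu_2\le2\mu_1$.

Suppose that $x\in C'_p$ is in no core. Then $c(x,C_q)>\rho_q+\mu_2$ for all $q<p$, so $c(x,O_p)>\mu_2\ge\tau_p$. Thus $C_p'\subseteq U_p(\rho_p+\mu_2,\tau_p)$, and (4) gives the second claim.

For the third claim, the triangle inequality shows that $B(y,\mu_3)$ lies in the core. $\square$

**Lemma 6** *After the modification, $B(y,s)$ has more than one label at level $t$ with probability $O(\gamma_t(y)s/r_t)$.*

**Proof:** Let $A=B(y,s)$. Call a class *relevant* if it meets $B(y,s+2\mu_1)$, and let $\nu$ be the number of relevant classes. If $\nu=1$, then $A$ has one label, by Lemma 5. For $s>\mu_1$, the claim therefore follows from Lemma 4 applied to $B(y,3s)$.

Let $s\le\mu_1$, and condition on the old labels. Let $\mathcal E$ be the event that, for some $p$, one of the two tests $c(x,C_p)\le\rho_p$ and $c(x,C_p)\le\rho_p+\mu_2$ has different outcomes for two nodes $x\in A$. Only relevant classes can cause this, and $c(x,C_p)$ varies by at most $2s$ on $A$. Hence $\Pr[\mathcal E]\le8\nu s/\mu_1$.

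Let $p$ be the first index with $c(y,C_p)\le\rho_p$, and suppose that $\mathcal E$ does not occur. Then $A$ misses all earlier cores. It also misses all later cores, since $A\subseteq O_{p+1}$. The rule for nodes outside the cores treats all nodes of $A$ alike. So $A$ can receive two labels only if the test $c(x,O_p)>\tau_p$ has different outcomes on $A$. In that case some node of $A$ is within $\mu_2$ of $O_p$, and therefore

$$\rho_q<c(y,C_q)\le\rho_q+\mu_2\qquad\text{for some } q<p .$$

This event has probability at most $2\nu\mu_2/\mu_1$. Both the event and the index $p$ are determined before $\tau_p$ is drawn. Given the choices up to that point, the test involving $\tau_p$ splits $A$ with probability at most $4s/\mu_2$.

For $\nu\ge2$, the total probability is thus at most $16\nu s/\mu_1\le32(\nu-1)s/\mu_1$. Finally, Lemma 4 gives

$$\mathbf E(\nu-1)\le\exp(78\gamma_t(y)\mu_1/r_t)-1=O(\gamma_t(y)\mu_1/r_t),$$

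since the exponent is less than 1. $\square$

From now on, the labels at level $t$ are the modified ones. The labelings of different levels remain independent. If $y$ is wild at a level $\ell\le t$, then some node within distance $r_\ell/5$ of $y$ has $b\ge\Gamma$. By (2),

$$y \text{ is wild at level } \ell\le t\quad\Longrightarrow\quad g_{\ell+1}(y)-g_{\ell-1}(y)>\Lambda. \tag{5}$$

At level $t+1$, we declare every node wild.

## 5 Step 3: Building a preliminary hierarchy

At each level $\ell\le t+1$, we scan the nodes $x$ in decreasing order of $\omega(B(x,3r_\ell))$. If an earlier hub is within distance $6r_\ell$ of $x$, let $\mathrm{hub}_\ell(x)$ be such a hub. Otherwise $x$ becomes a *hub*, and $\mathrm{hub}_\ell(x)=x$. The balls of radius $3r_\ell$ around the hubs are disjoint.

Each node $x$ has an *anchor* at each level. Let $\alpha_0(x)=x$, and

$$\alpha_\ell(x)=\begin{cases}\mathrm{hub}_\ell(z)&\text{if } x \text{ has a label } (\beta,z) \text{ at level } \ell,\\ \mathrm{hub}_\ell(\alpha_{\ell-1}(x))&\text{if } x \text{ is wild at level } \ell.\end{cases}$$

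By induction, the argument of $\mathrm{hub}_\ell$ is within $2r_\ell$ of $x$ in both cases. Consequently,

$$c(x,\alpha_\ell(x))\le8r_\ell,\qquad\omega(B(\alpha_\ell(x),3r_\ell))\ge\omega(B(x,r_\ell)). \tag{6}$$

Two nodes belong to the same *block* at level $\ell$ if their anchors agree at all of the levels $\ell,\dots,t+1$. For a block $K$ at level $\ell$ whose level-$\ell$ anchor is $z$, let $w(K)=\omega(B(z,3r_\ell))$.

**Lemma 7** *The sum of $w(K)$ over the blocks at level $t+1$ is at most $2Z$. At each level $\ell\le t$, its expectation is at most $2^{3\Gamma}\cdot2Z$.*

**Proof:** The blocks at level $t+1$ have distinct anchors, whose balls are disjoint. This proves the first claim.

Let $\ell\le t$, and fix a hub $z$ at level $\ell$. The nodes anchored at $z$ lie in $B(z,8r_\ell)$. Their higher anchors are determined by their labels at levels $\ell+1,\dots,t$. So the number of blocks anchored at $z$ is at most the product, over these levels, of the number of labels in $B(z,8r_\ell)$. At level $t$, we bound this number by the number of old labels in $B(z,8r_\ell+2\mu_1)$. By independence and Lemma 4, the expected product is at most

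$$\exp\Big(26\Gamma\Big(\frac8{127}+\frac{2\mu_1}{r_t}\Big)\Big)\le e^{2\Gamma}\le2^{3\Gamma}.$$

Summing over the disjoint balls around the hubs completes the proof. $\square$

Consider a pair $(y,a)$ and a level $\ell\ge a$. We say that the pair is *split* at level $\ell$ if $B(y,2r_a)$ is not contained in one block at level $\ell$. We say that it is *light* at level $\ell$ if

$$g_\ell(y)-g_{a+1}(y)\ge\Lambda_\ell,\qquad\text{where }\Lambda_\ell=\Lambda+3\Gamma\text{ for }\ell\le t,\text{ and }\Lambda_{t+1}=\Lambda .$$

Otherwise it is *heavy*. Step 4 takes care of the light pairs. The next lemma shows that we can afford to split the heavy ones.

**Lemma 8** *For each pair $(y,a)$,*

$$\sum_\ell r_\ell\Pr[(y,a)\text{ is split at level }\ell]\le O(L)\,r_a,$$

*where the sum is over the levels $\ell$ with $a\le\ell\le t$ at which the pair is heavy.*

**Proof:** We omit the argument $y$ of $g$ and $\gamma$. The levels $\ell<a+18$ contribute $O(r_a)$.

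Suppose that the pair is heavy at a level $\ell\ge a+18$. Since $\Lambda+3\Gamma\le8\Lambda$,

$$\sum_{k=a+2}^{\ell-1}(g_{k+1}-g_{k-1})\le2(g_\ell-g_{a+1})<16\Lambda. \tag{7}$$

So there is a level $k_0$ with $\ell-16\le k_0\le\ell-1$ and $g_{k_0+1}-g_{k_0-1}\le\Lambda$. By (5), $y$ is not wild at level $k_0$.

Suppose that $B(y,2r_a)$ has only one label at each of the levels $k_0,\dots,t$. Then its nodes share an anchor at level $k_0$. By induction they share an anchor at every higher level, and so the pair is not split. By Lemmas 4 and 6,

$$r_\ell\Pr[(y,a)\text{ is split at level }\ell]\le O(r_a)\sum_{k=\ell-16}^{t}\gamma_k\,128^{\ell-k}.$$

Let $\ell^*$ be the last level in the sum of the lemma. Summing this bound over $a+18\le\ell\le\ell^*$, and using $\gamma_k\le\Gamma$ for $k\ge\ell^*$, we get

$$O(r_a)\Big(\Gamma+\sum_{k=a+2}^{\ell^*-1}\gamma_k\Big).$$

By (7), the remaining sum is at most $32\Lambda+8L=O(L)$. $\square$

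## 6 Step 4: Contracting a sample of balls

We make each pair $(y,a)$, for $1\le a\le2L$, *active* with probability

$$\pi(y,a)=\frac{\epsilon\,v(y,a)}{\omega(B(y,r_{a+1}))}.$$

These choices are independent of each other and of the earlier steps.

Say that $(y,a)$ is *near* a node $x$ if $c(x,y)\le r_{a+1}/2$. In that case $B(y,r_{a+1})\supseteq B(x,r_{a+1}/2)$. Since $v(y,a)\le\omega(y)$, for each $a$ the probabilities of the pairs near $x$ sum to at most $\epsilon$. Call $x$ *quiet* if no active pair is near it. Then

$$\Pr[x\text{ is not quiet}]\le2L\epsilon. \tag{8}$$

Call an active pair $(y,a)$ *isolated* if no other active pair is near $y$.

If some active pair $(y,a)$ has $c(x,y)\le2r_a$, let $\phi_a(x)$ be one such node $y$. Otherwise let $\phi_a(x)=x$. Put $\psi_\ell=\phi_\ell\circ\dots\circ\phi_1$, and let $\psi_0$ be the identity. Then $c(x,\psi_\ell(x))\le3r_\ell$.

We place $x$ and $x'$ in the same part of $\Pi_\ell$ if

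$$\alpha_k(\psi_k(x))=\alpha_k(\psi_k(x'))\qquad\text{for all } k=\ell,\dots,t+1 .$$

These partitions are successively coarser. By (6), each part of $\Pi_\ell$ has diameter at most $22r_\ell+2r_0\le r_{\ell+1}$ as a subset of $N$. Let $K_\ell(y)$ denote the part that contains $y$.

**Lemma 9** *Let $y$ be quiet, and let $a\le\ell$.*

*(i) If $(y,a)$ is not split at level $\ell$, then $B(y,r_a)\subseteq K_\ell(y)$.*

*(ii) If $(y',a)$ is active and isolated, and $y'$ is in the same block as $y$ at level $\ell$, then $B(y',r_a)\subseteq K_\ell(y)$.*

**Proof:** Since $y$ is quiet, $\psi_k(y)=y$ for all $k$.

For (i), let $x\in B(y,r_a)$. Then $\psi_{a-1}(x)\in B(y,2r_a)$. No map $\phi_k$ with $k\ge a$ moves this node, because the active pair responsible would be near $y$. Since $(y,a)$ is not split, this node has the same anchors as $y$ from level $\ell$ on.

For (ii), let $x\in B(y',r_a)$. Then $\psi_{a-1}(x)\in B(y',2r_a)$. By isolation, $\phi_a$ sends this node to $y'$, and the later maps fix $y'$. The anchors of $y'$ and $y$ agree from level $\ell$ on. $\square$

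For $a\le\ell$, say that the triple $(i,y,a)$ *fails* at level $\ell$ if $h^i(K_\ell(y))>H^i(y,a)$. A failure is an *accident* if the pair $(y,a)$ is light at level $\ell$, or is not split at level $\ell$. Thus every other failure belongs to a pair that is both heavy and split.

**Lemma 10** *At each level $\ell\le t+1$, the expected sum of $v^i(y,a)$ over all accidents is at most $8mL\epsilon Z$.*

**Proof:** By (8), the triples whose node is not quiet have expected volume at most $2L\epsilon Z$. By Lemma 9(i), these include all failures of pairs that are not split. It remains to consider light pairs.

Condition on the blocks. Fix $i$, $a$, and a block $K$ at level $\ell$. List the nodes $y\in K$ for which $(y,a)$ is light, in increasing order of $H^i(y,a)$. Let $y^*$ be the first node of the list whose pair is active, if there is one. Suppose that $(y^*,a)$ is isolated, and that $y$ is a quiet node that does not precede $y^*$. Then Lemma 9(ii) gives

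$$h^i(K_\ell(y))\le H^i(y^*,a)\le H^i(y,a),$$

so $(i,y,a)$ does not fail. There are two cases left.

First, $(y^*,a)$ may not be isolated. Conditioning on the identity of $y^*$ does not increase the probability that any other pair is active. So this case has probability at most $2L\epsilon$, and it contributes at most $2L\epsilon Z$ in total.

Second, $y$ may precede $y^*$, where we count the whole list if $y^*$ does not exist. If the probabilities along the list are $\pi_1,\pi_2,\dots$, then the expected sum of $\pi$ over these nodes is $\sum_p\pi_p\prod_{q\le p}(1-\pi_q)\le1$. By lightness and (6), every listed node has

$$v^i(y,a)\le\frac{\pi(y,a)\,\omega(B(y,r_{a+1}))}{\epsilon}\le\pi(y,a)\,\frac{2^{-\Lambda_\ell}w(K)}{\epsilon}.$$

Hence the expected volume of these nodes is at most $2^{-\Lambda_\ell}w(K)/\epsilon$. By Lemma 7 and $2^{-\Lambda}=\epsilon^2$, the expected sum of this bound over all blocks is at most $2\epsilon Z$. There are at most $2mL$ choices of $i$ and $a$, so this case contributes at most $4mL\epsilon Z$. $\square$

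## 7 Bounding the cost of a phase

We can now prove Lemma 3. The diameter bound was shown in Section 6.

We always have $h^i(K_\ell(y))\le H^i(y,0)$. If $a$ is the least index for which $(i,y,a)$ fails at level $\ell$, then $h^i(K_\ell(y))\le H^i(y,a-1)$. If there is no such index, then $h^i(K_\ell(y))\le H^i(y,\ell)\le H^i(y,\ell-1)$. Therefore

$$r_\ell\,d^i(y)\,h^i(K_\ell(y))\le v^i(y,\ell)+\sum_{\substack{a\le\ell:\ (i,y,a)\text{ fails at level }\ell}}\frac{r_\ell}{r_a}\,v^i(y,a). \tag{9}$$

Since $\ell\le2L$, we have $r_{\ell+1}/r_a\le128^{2L}$. By Lemma 10, at each level,

$$\mathbf E\sum_{\text{accidents}}\frac{r_{\ell+1}}{r_a}\,v^i(y,a)\le8mL\cdot128^{-2L}Z\le Z/M^{10}. \tag{10}$$

**Proof of Lemma 3(a):** Sum (9) over $i$, $y$, and $\ell\le t$. The first terms on the right add up to at most $Z$. By (10), the accidents contribute at most $2LZ/M^{10}$ in expectation. All other failures belong to heavy split pairs, and by Lemma 8 they contribute $O(L)Z$. $\square$

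Part (b) needs more care, since the pairs with $a=1$ carry the inherited cost $X$, and this cost has to shrink. Here we use Step 2 and the random choice of $t$.

**Proof of Lemma 3(b):** Call a node *safe* if it is wild at level $t$, or if it lies in the interior of a class that is not wild. Let $y$ be safe.

- If $y$ is wild, then $g_{t+1}(y)-g_2(y)>\Lambda$, by (5) and $t\ge3$. So $(y,1)$ is light at level $t+1$.
- Otherwise, by Lemma 5, all of $B(y,2r_1)$ has one label at level $t$, and this label is not wild. So $(y,1)$ is not split at level $t+1$.

Thus, for safe $y$, every failure of a triple $(i,y,1)$ at level $t+1$ is an accident.

We now charge all demand to safe nodes. Fix $i$. Let $x$ be a node with $d^i(x)>0$ in a class $C'_p$ that is not wild. Choose $y\in I_p$ with probability proportional to $d^i(y)$, which is possible by Lemma 5. The nodes $x$ and $y$ are in the same block at level $t+1$. If both are quiet, then $K_{t+1}(x)=K_{t+1}(y)$. By (8), they are both quiet with probability at least $1-4L\epsilon$, and in any case $h^i(K_{t+1}(x))\le h^i(x)$. By Lemma 5, the expected demand that chooses a given node $y$ is at most $4d^i(y)$. Wild nodes are charged to themselves. Hence, for each $t$,

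$$\mathbf E\,F(\Pi_{t+1})\le4L\epsilon F(\Pi)+4\,\mathbf E\sum_i\sum_{y\text{ safe}}d^i(y)\,h^i(K_{t+1}(y)). \tag{11}$$

Multiply (11) by $r_{t+2}$, and apply (9) with $\ell=t+1$. The first term of (11) contributes at most $4L\cdot128^{1-2L}X$. By (10), the accidents contribute at most $4(128X+Y)/M^{10}$. Since $M_0$ is large, these two contributions sum to at most $X/2+O(Y)$. The terms $v^i(y,t+1)$, and the failures with $a\ge t-1$, contribute $O(Y)$.

There remain the pairs $(y,a)$ with $2\le a\le t-2$ that are heavy and split at level $t+1$. For such a pair,

$$g_{t+1}(y)-g_{t-1}(y)\le g_{t+1}(y)-g_{a+1}(y)<\Lambda,$$

so $y$ is not wild at level $t$. The pair can therefore be split only if $B(y,2r_a)$ has two labels at level $t$. By Lemma 6, its expected contribution is $O(\gamma_t(y))\,v(y,a)$.

Finally, we average over $t$. Fix $(y,a)$, and consider the values $t\ge a+2$ in $\{L,\dots,2L-1\}$ for which $g_{t+1}(y)-g_{a+1}(y)<\Lambda$. Over these values, the sum of $\gamma_t(y)$ telescopes to at most $4\Lambda+4L=O(L)$. Each value has probability $1/L$. So the pair contributes $O(v(y,a))$, and all of these pairs together contribute $O(Y)$. $\square$

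This completes the proof of Theorem 2.

## 8 One distribution for all requirements

**Proof of Theorem 1:** We may assume that $n\ge2$. Let $\mathcal B$ be the family of balls of $c$ other than $N$. It contains the singletons and has at most $n(n-1)$ members. For $B\in\mathcal B$, let $\kappa^i_B$ be the sum over $j$ of $d_j^i$ times the length of the interval $\{r:B_c(j,r)=B\}$. Then, for every requirement $h$,

$$\mathrm{cost}_c(d^i,h)=\sum_{B\in\mathcal B}\kappa^i_B\,h(B).$$

In the same way, $\mathrm{cost}_u(d^i,h)=\sum_K\hat\kappa^i_Kh(K)$, where $K$ ranges over the balls of $u$ other than $N$.

A *marked ultrametric* is an ultrametric $u$ that our construction can output, together with a choice, for each $i$ and each such $K$, of a member of $\mathcal B$ contained in $K$. There are finitely many marked ultrametrics. The *load* $\lambda^i_B$ is the sum of $\hat\kappa^i_K$ over the sets $K$ for which $B$ is chosen for group $i$. By monotonicity,

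$$\mathrm{cost}_u(d^i,h)\le\sum_{B\in\mathcal B}\lambda_B^i\,h(B)\qquad\text{for every requirement } h .$$

Let $D$ be the factor in Theorem 2, rounded up to an integer. It suffices to find a distribution over marked ultrametrics with $\mathbf E\lambda\le2D\kappa$ in every coordinate. By Farkas' lemma, such a distribution exists unless the following system has a solution $p$:

$$p\ge0,\qquad p\cdot\lambda\ge2D\,(p\cdot\kappa)+1\quad\text{for every marked ultrametric.} \tag{12}$$

Given $p\ge0$, let $h^i(K)=\min\{p^i_B:B\in\mathcal B,\ B\subseteq K\}$ for nonempty $K\ne N$. Let $h^i(N)=0$ and $h^i(\emptyset)=\max_Bp^i_B$. These are requirements, and $\sum_i\mathrm{cost}_c(d^i,h^i)\le p\cdot\kappa$. Draw $u$ from Theorem 2, and mark it with the balls that attain the minima. Then $p\cdot\lambda=\sum_i\mathrm{cost}_u(d^i,h^i)$. With probability at least $1/2$, this is at most $2D(p\cdot\kappa)$. Hence (12) has no solution, and the distribution exists.

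A basic solution has at most $m|\mathcal B|+1\le mn^2$ ultrametrics in its support. $\square$

The proof is constructive. We use a model in which one can sample uniform and exponential real numbers and compute exactly with reals, including powers. In this model the construction of Theorem 2 takes polynomial time for the requirements above, since the number of phases is polynomial in the input length. Repeating it until it succeeds gives a separation oracle for (12). The ellipsoid method [13] then finds polynomially many constraints that are already inconsistent, and a linear program over these constraints yields the distribution. The expected running time is polynomial.

As an application, consider the following problem with $m$ services. Group $i$ is a subset of $N$, and needs service $i$. We open at most $k$ centers, and choose a set of services, called the *type*, for each center. Each location and type has a nonnegative opening cost, which may be infinite. Every client of group $i$ pays its distance to the nearest center that offers service $i$. We minimize the sum of the opening and assignment costs.

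**Corollary 11** *For $m=O(\log n)$, this problem has an $O(\log\log n)$-approximation algorithm that runs in expected polynomial time in the above model. For fixed $m$, the same holds with a separate bound on the number of centers of each type.*

**Proof:** The balls of an ultrametric form a rooted tree. A ball $K$ contributes $\hat\kappa^i_K$ to the cost exactly when no center in $K$ offers service $i$. We can therefore solve the problem by dynamic programming. The state of a subtree consists of the set of services offered in it and the number of its centers, or the number of each type. We combine the children of a ball one at a time. The tables have polynomial size.

Solve the problem on each ultrametric in the support of the distribution, and return the solution that is cheapest in $c$. By Theorem 1, an optimal solution for $c$ becomes at most $O(\log\log n)$ times as expensive in one of these ultrametrics. By domination, no solution costs more in $c$ than in $u$. $\square$

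The second statement covers the priority $k$-median problem of Kumar & Sabharwal [14] with unit demands and any fixed number of priorities. We do not claim that these ratios are optimal.

## 9 Lower bounds

Let the *distortion* of a distribution over dominating metrics be the least factor for which (1) holds.

**Theorem 12** *Let $n\ge16$ and $1\le m\le n$.*

*(a) There is an $n$-point metric with $m$ groups of one client each, for which every distribution over dominating tree metrics has distortion $\Omega(\log m)$.*

*(b) There is an $n$-point metric such that, for the single group $N$, every distribution over dominating ultrametrics has distortion $\Omega(\log\log n)$.*

**Proof:** Bartal [5] showed that there is an $m$-point metric for which every distribution over dominating trees stretches some pair by $\Omega(\log m)$ in expectation. Add $n-m$ distant points, make each original point a group, and consider the sets $S$ of size one. This proves (a).

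For (b), let $q=\lfloor\log n\rfloor$. Divide $N$ into sets $P_1,\dots,P_q$, with $|P_a|=2^{a-1}$ for $a<q$. Points of $P_a$ and $P_b$ are at distance $|a-b|$ when $a\ne b$. Distinct points of one set are at distance $\eta=1/(2n^3)$. Consider a distribution of distortion $D$. We may assume that $D\le n$.

We first show that the sets $P_a$ usually stay together. For $x\in P_a$, the centers $(N\setminus P_a)\cup\{x\}$ cost at most $\eta n$ in $c$. They cost at least 1 in $u$ if some $x'\in P_a$ has $u(x,x')\ge1$. By Markov's inequality and a union bound over $x$, with probability at least $1-D\eta n^2\ge1/2$, every $P_a$ has $u$-diameter less than 1. In this event, $u$ induces an ultrametric on the indices $1,\dots,q$ that dominates $|a-b|$.

Let $S_a=P_{a+1}\cup\dots\cup P_q$ for $a<q$. For an integer $r$ with $1\le r\le q$, the relation $u<r$ divides the indices into classes of size at most $r$. There are at least $q/r$ classes. In each class that does not contain $q$, the largest index $a$ has $u(P_a,S_a)\ge r$. Hence, in the event above,

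$$\sum_{a<q}u(P_a,S_a)\ge\sum_{r=1}^q\Big(\frac qr-1\Big)\ge q(\ln q-1).$$

The cost of $S_a$ in $c$ is $\sum_{b\le a}2^{b-1}(a+1-b)\le4|P_a|$. Its cost in $u$ is at least $|P_a|\,u(P_a,S_a)$. So $\mathbf E\,u(P_a,S_a)\le4D$ for every $a<q$. It follows that $D\ge(\ln q-1)/8=\Omega(\log\log n)$. $\square$

Theorems 1 and 12 show that, for $m\le n$ subsets of an $n$-point metric, the optimal worst-case distortion of a distribution over dominating ultrametrics is $\Theta(\log m+\log\log n)$.
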